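\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Property}{Property}
\newtheorem{Remark}{Remark}
\def\qed{\hfill$\blacksquare$}
\def\EE{{\mathbb E}}
\def\yy{{\mathbf y}}

\begin{document}
\begin{frontmatter}

\title{Matching bounds for the code size for unidirectional channels with noiseless feedback at non-critical error fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a unidirectional channel the errors within a block either all raise or all lower the transmitted symbols, and neither party knows the direction in advance. We study the $q$-ary version in which an error changes a symbol by one, without wraparound, at most $t=\tau n$ of the $n$ symbols are changed, and the sender has noiseless feedback. Earlier work bounds the exponential growth rate of the largest number of messages.

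We determine this number up to a constant factor for every fixed $q\ge2$ and every fixed $0<\tau<1$, except for one critical value $\tau_q<1/2$ when $q$ is odd. Its order is an explicit exponential times an explicit power of $n$, and the order is the same when the direction is known. For $q=2$ it is $n^{\sqrt\tau/(1-\sqrt\tau)}\,2^{n+t}/\binom{n+t}{t}$. For odd $q$ and $\tau>\tau_q$ it is the order of a zero-error code.
\end{abstract}

\begin{keyword}
feedback codes, unidirectional errors, Z-channel, half-lie game
\end{keyword}
\end{frontmatter}

\section{Introduction}

In the combinatorial model of a noisy channel, an adversary may change up to $t$ symbols in a block of length $n$, and the receiver must always recover the message. The best asymptotic rate for $t=\tau n$ is called the capacity error function. Berlekamp~\cite{B68} and Zigangirov~\cite{Z76} found it for the binary symmetric channel with noiseless feedback.

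Deppe, Lebedev and Maringer~\cite{DLM} took up this problem for the generalized Z-channel, whose errors lower a symbol by one, and for the unidirectional channel built from it and its mirror image. They proved a sphere packing upper bound, and lower bounds based on the rubber method~\cite{ADL05} and on an algorithm for wraparound channels~\cite{DL}. For odd $q$ and $\tau\ge1/2$ they showed that the capacity error function equals the zero-error capacity. For the binary Z-channel, Deppe, Lebedev, Maringer and Polyanskii~\cite{DLMP} later reached the rate
\begin{equation}\label{eq:DLMP}
(1+\tau)-(1+\tau)\log_2(1+\tau)+\tau\log_2\tau
\end{equation}
and gave an upper bound that does not match it. For a fixed number of errors, the number of messages for the generalized Z-channel is known asymptotically from the work of Dumitriu and Spencer~\cite{DS}. For $q=2$ it is $(1+o(1))2^{n+t}/\binom nt$.

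Here we determine the number of messages up to a constant factor when the number of errors is linear in $n$. The result, Theorem~\ref{th:main}, covers both channels, every $q$ and every fixed $0<\tau<1$, apart from one value of $\tau$ for each odd $q$. It implies a formula for the capacity error function, but its main content is the polynomial factor in front of the exponential. The degree of this factor depends on $\tau$, and for $q=2$ it tends to infinity as $\tau\to1$.

Several of our tools have antecedents. The weights in Section~\ref{sec:def} solve a discounted form of Shannon's linear program for the zero-error capacity with feedback~\cite{S56}. Comparing integer with fractional play is familiar from liar games; see Spencer~\cite{Sp} and Cooper and Ellis~\cite{CE}, who also split the messages in sorted order. Blocks of constant weight are used in~\cite{DLMP} to expose errors. For probabilistic channels, Wagner, Shende and Altu\u g~\cite{WSA} improve a lower-order term by using feedback to control the variance of a random walk. Our construction also gains by controlling a variance, though by a different mechanism.

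\section{Q-ary feedback codes and their size}\label{sec:def}

The alphabet is $\{0,\dots,q-1\}$ with $q\ge2$, and $r=\lceil q/2\rceil$.

\begin{Definition}[Channels]
The generalized Z-channel $\Gamma_Z^q$ maps an input $x$ to $x$ or, if $x\ge1$, to $x-1$. The second case is an error. The inverse channel maps $x$ to $x$ or, if $x\le q-2$, to $x+1$. The unidirectional channel $\Gamma_U^q$ acts as one of these two during the whole block, and the parties are not told which.
\end{Definition}

\begin{Definition}[Code size]
An algorithm of length $n$ chooses each input as a function of the message and the earlier outputs. It is successful for $t$ errors if no output word can arise from two different messages with at most $t$ errors each. The largest number of messages of such an algorithm is $M(n,t)$ for $\Gamma_Z^q$ and $M_U(n,t)$ for $\Gamma_U^q$.
\end{Definition}

Clearly $M_U\le M$. The capacity error functions $C_q^f(\Gamma_Z^q,\tau)$ and $C_q^f(\Gamma_U^q,\tau)$ are the growth rates, to the base $q$, of these numbers for $t=\lfloor\tau n\rfloor$. The upper bound of~\cite[Theorem~2]{DLM} reads
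\[
C_q^f(\Gamma_U^q,\tau)\le 1+h_q(\tau')-\tau'-h_q(\min(\tau,\tfrac12)),\qquad \tau'=\min(\tau,\tfrac1{q+1}),
\]
where $h_q$ is the binary entropy to the base $q$. The only result of~\cite{DLM} that we use is the bound from the proof of its Corollary~1:
\begin{equation}\label{eq:zero}
M_U(n,t)\ge r^{n-1}\quad\text{for all }t.
\end{equation}

For $0\le s\le1$ put
\[
w_y=\sum_{i=0}^{y}(-s)^i=\frac{1-(-s)^{y+1}}{1+s},\qquad Z=\sum_{y=0}^{q-1}w_y,\qquad Q(y)=\frac{w_y}{Z}.
\]
We regard $L=\ln Z$ as a function of $\lambda=\ln s$. With $0^0=1$, define
\[
F(\tau)=\ln\max_{0\le s\le1}Z(s)s^\tau,\qquad
\tau_q=\sup_{0<s<1}\frac{\ln(Z(s)/r)}{\ln(1/s)} .
\]
Since $Z(1)=r$, we have $F(\tau)=\ln r$ exactly when $\tau\ge\tau_q$. We also write $U(k,j)=\ln\max_sZ^ks^j$, which equals $kF(j/k)$ for $k\ge1$.

\begin{Property}\label{pr:F}
If $q$ is even, then $\tau_q=1$. If $q$ is odd, then $0<\tau_q<1/2$ and $L'(0)=0$. For $0<\tau<\tau_q$ the maximum defining $F(\tau)$ is attained at a unique $s\in(0,1)$, where $L'=-\tau$ and $V:=-L''>0$. This point depends smoothly on $\tau$, and $F'=\lambda$, $F''=1/V$.
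\end{Property}
{\bf Proof:} Let $\varepsilon=(-1)^{q+1}$, $T=(q+1)s^q+qs^{q+1}$ and
\[
Y=(1+s)Z=q+\frac{s+\varepsilon s^{q+1}}{1+s}\in[q,q+1].
\]
Differentiation gives $dY/ds=(1+\varepsilon T)/(1+s)^2$ and
\[
-L'=\frac s{1+s}-\frac{s(1+\varepsilon T)}{(1+s)^2Y},\qquad
-L''=\frac{s\,\phi}{(1+s)^2Y^2},
\]
where $\phi=2Y^2-q(q+1)(1+\varepsilon T)$. Thus $-L'\to0$ as $s\to0$. At $s=1$ it equals $1$ for even $q$ and $0$ for odd $q$.

For even $q$ we have $\phi\ge2q^2-q(q+1)>0$. So $L$ is strictly concave and $\tau_q=-L'(0)=1$.

Let $q$ be odd. Then $\phi(0)>0$. At a zero of $\phi$ we have $T\ge(q-1)/(q+1)$. Using $s\,dY/ds\le(1+T)/4$ and $s\,dT/ds\ge qT$, we get there
\[
s\,\frac{d\phi}{ds}\le(q+1)\bigl(1-(q^2-1)T\bigr)\le(q+1)\bigl(1-(q-1)^2\bigr)<0 .
\]
Hence $\phi$ has at most one zero. It has a zero $s_1\in(0,1)$, because $L'$ vanishes at both ends. So $L''<0$ for $s<s_1$ and $L''>0$ for $s>s_1$. The quotient defining $\tau_q$ is positive for small $s$ and tends to $0$ at both ends. It is below $1/2$, since $Z\sqrt s<r$ for $s<1$. Therefore $0<\tau_q<1/2$.

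For either parity and $0<\tau<\tau_q$, no maximizer is an end point, so every maximizer satisfies $L'=-\tau$. For odd $q$ strict convexity excludes $[s_1,1)$. Hence the maximizer is unique and $L''<0$ there. The remaining claims follow from the implicit function theorem. \qed

For example, $\tau_3\approx0.183$. For $0<\tau<\tau_q$ we define, at the maximizing point,
\[
g(y)=-\frac{\partial\ln Q(y)}{\partial\lambda},\quad
d^2=\sum_yQ(y)g(y)^2,\quad \sigma^2=V+d^2,\quad
\alpha(\tau)=\frac{\sigma+d}{2(\sigma-d)} .
\]
Since $Q(0)=1/Z$, we have $g(0)=-\tau$. So $0<d<\sigma$ and $\alpha>1/2$. The sign $\asymp$ means that the ratio of the two sides lies between two positive constants.

\begin{Theorem}\label{th:main}
Let $q\ge2$ and $\tau=t/n$.
\begin{enumerate}
\item If $\tau$ lies in a compact interval $I\subset(0,\tau_q)$, then
\[
M_U(n,t)\asymp M(n,t)\asymp n^{\alpha(\tau)}e^{nF(\tau)}.
\]
\item If $q$ is odd and $\tau$ lies in a compact interval $I\subset(\tau_q,1]$, then $M(n,t)=(1+O(n^{-1/10}))\,r^n$ and $M_U(n,t)\asymp r^n$.
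\end{enumerate}
The constants depend only on $q$ and $I$.
\end{Theorem}

Part~2 is proved in Section~\ref{sec:zero}. Part~1 follows from Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:uni}. Monotonicity in $\tau$, continuity of $F$ and~\eqref{eq:zero} then give
\[
C_q^f(\Gamma_U^q,\tau)=C_q^f(\Gamma_Z^q,\tau)=F(\tau)/\ln q\qquad(0<\tau\le1).
\]

\begin{Corollary}
For $q=2$ and $\tau=t/n$ in a compact subinterval of $(0,1)$,
\[
M_U(n,t)\asymp M(n,t)\asymp n^{\sqrt\tau/(1-\sqrt\tau)}\;2^{n+t}\Big/\binom{n+t}t .
\]
\end{Corollary}
{\bf Proof:} Here $Z=2-s$, the maximizer is $s=2\tau/(1+\tau)$, and $F/\ln2$ is~\eqref{eq:DLMP}. Further, $V=\tau(1+\tau)$ and $d^2=\tau^2(1+\tau)/(1-\tau)$. So $d/\sigma=\sqrt\tau$ and $\alpha=\frac12+\sqrt\tau/(1-\sqrt\tau)$. Stirling's formula gives $e^{nF}\asymp n^{-1/2}2^{n+t}/\binom{n+t}t$. \qed

Until Theorem~\ref{th:uni} we work with $\Gamma_Z^q$. \emph{Time $k$} is the moment when $k$ symbols remain to be sent. A message \emph{survives with budget} $j\ge0$ if it produces the outputs seen so far with exactly $t-j$ errors. In a successful algorithm at most $M(k,j)$ messages survive with budget $j$ at time $k$. In particular,
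\begin{equation}\label{eq:onestep}
M(n+1,t)\le qM(n,t).
\end{equation}

\section{The zero-error range of the generalized Z-channel}\label{sec:zero}

All our upper bounds use a random adversary. With $w_{-1}=0$ we have $w_x+sw_{x-1}=1$. So $W(x|x)=w_x$ and $W(x-1|x)=sw_{x-1}$ are transition probabilities. Suppose that a message produces the word $\yy=(y_1,\dots,y_i)$ with $E$ errors. Under $W$ it produces this word with probability
\begin{equation}\label{eq:prob}
s^EZ^iQ(\yy),\qquad Q(\yy)=Q(y_1)\cdots Q(y_i).
\end{equation}
We begin with a rough bound that holds for all $t$.

\begin{Lemma}\label{lem:rough}
We have $\ln M(n,t)\le U(n,t)+O(n^{0.7})$, with a constant that depends only on $q$.
\end{Lemma}
{\bf Proof:} Both $M$ and $U$ are constant in $t\ge n$, so let $t\le n$. Put $b=\lceil n^{1/3}\rceil$. Suppose $k,j\ge b$, and run $W$ for $b$ steps of an optimal algorithm for $(k,j)$. Summing~\eqref{eq:prob} over all words and messages gives, for every $\lambda\le0$,
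\begin{equation}\label{eq:block}
M(k,j)\le\sum_{E=0}^be^{bL(\lambda)+\lambda E}M(k-b,j-E).
\end{equation}
We choose $\lambda$ by a regularized maximization, a standard device in online learning. The function $\bar L(\lambda)=\inf_{0\le x\le1}(F(x)-\lambda x)$ is concave, $1$-Lipschitz and at least $L$. Let
\[
G(k,j)=\max_{\lambda\le0}\bigl(k\bar L(\lambda)+\lambda j-n^{2/3}\lambda^2\bigr),
\]
and let $\lambda_*$ be the maximizer. Taking $x=t/n$ shows $G(n,t)\le U(n,t)$. By strong concavity the bracket is at most $G(k,j)-n^{2/3}(\lambda-\lambda_*)^2$. For $0\le E\le b$ the function $b\bar L(\lambda)+\lambda E$ is $2b$-Lipschitz. Hence
\[
G(k-b,j-E)\le G(k,j)-bL(\lambda_*)-\lambda_*E+b^2n^{-2/3}.
\]
For $H=\ln M-G$, inequality~\eqref{eq:block} with $\lambda=\lambda_*$ now yields
\[
H(k,j)\le\max_{0\le E\le b}H(k-b,j-E)+\ln(b+1)+4 .
\]
Starting from $(n,t)$, we reach $k<b$ or $j<b$ after at most $n/b$ applications. There we use $\ln M\le k\ln q$. If $k<b$, the choice $\lambda=0$ shows $G\ge0$. If $j<b$, the choice $\lambda=-\ln n$ and $Z\ge q(1-s)$ show $G\ge k\ln q-O(n^{2/3}\ln^2n)$. Altogether $H(n,t)\le O(n^{2/3}\ln^2n)$. \qed

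\begin{Theorem}\label{th:flat}
Let $q$ be odd and let $\gamma>0$ be fixed. If $t\ge(\tau_q+\gamma)n$, then $r^n\le M(n,t)\le(1+O(n^{-1/10}))\,r^n$.
\end{Theorem}
{\bf Proof:} The $r$ even symbols have disjoint sets of outputs, which gives the lower bound.

Let $E=\lfloor\gamma n/2\rfloor$ and $j\ge E$. Run $W$ on an optimal algorithm for $(k,j)$ until the $E$th error occurs or the block ends. Each complete output word belongs to at most one message, so~\eqref{eq:prob} gives
\[
M(k,j)\le Z^k+s^E\sum_{i<k}Z^{k-i}M(i,j-E).
\]
Take $s=e^{-\beta}$. Since $L'(0)=0$, we have $Z=re^{O(\beta^2)}$. Thus the numbers $R(j)=\max_{k\le n}r^{-k}M(k,j)$ satisfy
\[
R(j)\le e^{O(n\beta^2)}\bigl(1+ne^{-\beta E}R(j-E)\bigr).
\]
As $t-2E\ge\tau_qn$, Lemma~\ref{lem:rough} gives $R(t-2E)\le e^{O(n^{0.7})}$. The choice $\beta=n^{-0.28}$ then gives $R(t-E)\le e^{O(n^{0.44})}$. Finally $\beta=n^{-0.55}$ gives $R(t)\le1+O(n^{-0.1})$. \qed

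Together with~\eqref{eq:zero}, this proves part~2 of Theorem~\ref{th:main}.

\section{An upper bound on the code size}\label{sec:upper}

From now on $\tau=t/n$ lies in a compact interval $I\subset(0,\tau_q)$. Unless stated otherwise, $s,\lambda,L,Q,W$ refer to the maximizer for this $\tau$, so that $nF(\tau)=nL+\lambda t$. Implied constants and the constants $c>0$ depend only on $q$ and $I$. We put $\delta=1/30$ and choose a sufficiently large constant $k_0$. We may assume that $n$ is large.

For a budget $j$ at time $k$, let $D=j-\tau k$ be its \emph{surplus}. When $|D|/k$ is small, Property~\ref{pr:F} gives
\begin{equation}\label{eq:local}
U(k,j)=kL+\lambda j+\frac{D^2}{2Vk}\bigl(1+O(|D|/k)\bigr).
\end{equation}
We shall repeatedly use the following identity, in which $a=v/S$:
\begin{equation}\label{eq:id}
\frac{(v+\Delta)^2}{2(S-\dot S)}-\frac{v^2}{2S}=a\Delta+\frac{a^2}2\dot S+\frac{(\Delta+a\dot S)^2}{2(S-\dot S)} .
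\end{equation}
Let $N=\partial_\lambda\ln W(y|x)=x-y-\tau-g(y)$ and $\chi(y)=-\partial_\lambda^2\ln w_y$. Differentiating $\sum_yW(y|x)=1$ and $\sum_yQ(y)=1$ twice gives, for every input $x$,
\begin{equation}\label{eq:moments}
\EE_W[N\,|\,x]=0,\quad \EE_W[N^2\,|\,x]=\EE_W[\chi\,|\,x],\quad \EE_Q\,g=0,\quad \EE_Q\,\chi=\sigma^2 .
\end{equation}
In one step the surplus decreases by $g(y)+N$. The receiver sees the first term, and the sender cannot bias the second. The next proof treats the two separately.

\begin{Theorem}\label{th:upper}
For $t/n\in I$ we have $M(n,t)=O(n^\alpha e^{nL+\lambda t})$.
\end{Theorem}
{\bf Proof:} Fix an optimal algorithm and let $W$ generate the outputs.

\emph{Splitting the surplus.} We define quantities at each time $k\ge k_0$ and omit the index $k$ when it is clear. Let $u_n=\zeta_n=0$ and
\begin{gather*}
B=d(\sigma-d)(k-k^{1-\delta}),\qquad S=\sigma(\sigma-d)(k-k^{1-\delta})+k\zeta,\\
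v=D-u,\qquad h=u/B,\qquad a=v/S .
\end{gather*}
After the output $y$ we set
\[
u_{k-1}=u-g(y)-\sigma dh,\qquad \zeta_{k-1}=\zeta-\frac{\chi(y)-\sigma^2}{k-1}.
\]
Thus $u$, $h$ and $\zeta$ depend only on the outputs, and $v_{k-1}=v-N+\sigma dh$. With $\epsilon=k^{1-\delta}-(k-1)^{1-\delta}\asymp k^{-\delta}$ we have
\begin{align*}
\dot B&:=B_k-B_{k-1}=\sigma d-d^2-d(\sigma-d)\epsilon,\\
\dot S&:=S_k-S_{k-1}=\chi(y)-\sigma d-\sigma(\sigma-d)\epsilon+\zeta .
\end{align*}
We stop as soon as
\[
\max(|a|,|h|)>k^{-3\delta}\quad\text{or}\quad|\zeta|>k^{-2\delta}\quad\text{or}\quad k=k_0 .
\]
Before that, a step changes each of $a,h,\zeta$ by $O(1/k)$. So up to and including the stopping time, $|a|,|h|\le2k^{-3\delta}$, $|\zeta|\le2k^{-2\delta}$ and $B\asymp S\asymp k$. It follows that $D=O(k^{1-3\delta})$. In particular the budget stays positive.

\emph{Two estimates for one step.} For a step before stopping, put
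\begin{gather*}
\gamma=\frac{h^2}2(\sigma d+k^{-2\delta})+\frac{\chi(y)}{2\sigma(\sigma-d)k}+k^{-1-\delta/2},\\
X=\gamma-\frac{v_{k-1}^2}{2S_{k-1}}+\frac{v^2}{2S},\qquad
X'=\gamma+\frac{u_{k-1}^2}{2B_{k-1}}-\frac{u^2}{2B}.
\end{gather*}
Identity~\eqref{eq:id} gives
\begin{align*}
X&=\gamma+aN-\sigma d\,ah-\frac{a^2}2\dot S-\frac{N^2}{2\sigma(\sigma-d)k}+O(k^{-1-\delta}),\\
X'&=\gamma-hg-\sigma d\,h^2+\frac{h^2}2\dot B+\frac{g^2}{2d(\sigma-d)k}+O(k^{-1-\delta}).
\end{align*}
In particular $X=aN+O(a^2+h^2+1/k)$ and $X'=-hg+O(h^2+1/k)$. We expand the exponential to second order and use~\eqref{eq:moments}. For every input $x$,
\begin{align}
\EE_W[e^X\,|\,x]={}&1+\frac{\sigma d}2(a-h)^2+\frac{a^2}2\bigl(\sigma(\sigma-d)\epsilon-\zeta\bigr)+\frac{h^2}2k^{-2\delta}\notag\\
&+k^{-1-\delta/2}+O\bigl(k^{-3\delta}(a^2+h^2)+k^{-1-\delta}\bigr)\ \ge\ 1.\label{eq:sub}
\end{align}
In the same way,
\begin{align}
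\EE_Q\,e^{X'}&=1+\frac\alpha k-\frac{h^2}2\bigl(d(\sigma-d)\epsilon-k^{-2\delta}\bigr)+O\bigl(k^{-3\delta}h^2+k^{-1-\delta/2}\bigr)\notag\\
&\le1+\frac\alpha k+O(k^{-1-\delta/2}).\label{eq:super}
\end{align}

\emph{A distribution on the outputs.} Let $\nu$ draw the next symbol with probability proportional to $Q(y)e^{X'}$ if $|h|\le k^{-3\delta}$, and according to $Q$ otherwise. This is well defined because $X'$ depends only on the outputs. Let $\Lambda$ be the sum of the numbers $\gamma$ over the steps made so far. If some message stops at the word $\yy$, then multiplying the normalizing factors~\eqref{eq:super} gives
\begin{equation}\label{eq:nu}
Q(\yy)\,e^{\Lambda+u^2/(2B)}=O(n^\alpha)\,\nu(\yy).
\end{equation}
Under $\nu$ the conditional mean of $\chi-\sigma^2$ at time $i$ is $O(i^{-3\delta})$. So $\zeta_k$ is $O(k^{-3\delta})$ plus a sum of martingale differences of sizes $O(1/i)$, $i>k$. Azuma's inequality gives
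\begin{equation}\label{eq:azuma}
\nu\bigl(|\zeta_k|>k^{-2\delta}\bigr)\le2\exp(-ck^{1-4\delta}).
\end{equation}

\emph{Counting the messages.} At a stopping time we have $(B+S)/(Vk)=1-k^{-\delta}+O(k^{-2\delta})$. Also $D^2/(B+S)\le u^2/B+v^2/S$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:rough} and~\eqref{eq:local} therefore give
\begin{equation}\label{eq:exit}
\ln M(k,j)\le kL+\lambda j+\frac{u^2}{2B}+\frac{v^2}{2S}-ck^{1-\delta}(a^2+h^2)+O(k^{0.7}).
\end{equation}
By~\eqref{eq:sub}, for every message the expectation of $\exp(\Lambda-v^2/(2S))$ at the stopping time is at least $1$. We add these inequalities and apply~\eqref{eq:prob}, \eqref{eq:exit} and~\eqref{eq:nu}. With sums over the triples $(k,\yy,j)$ at which some message stops,
\begin{align*}
M(n,t)&\le\sum M(k,j)\,e^{(n-k)L+\lambda(t-j)}\,Q(\yy)\,e^{\Lambda-v^2/(2S)}\\
&\le O(n^\alpha e^{nL+\lambda t})\sum\nu(\yy)\exp\bigl(O(k^{0.7})-ck^{1-\delta}(a^2+h^2)\bigr).
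\end{align*}
For given $k$ and $\yy$ there are $O(k)$ values of $j$. The terms with $k=k_0$ contribute $O(1)$ to the last sum. For $k>k_0$, either $a^2+h^2>k^{-6\delta}$ or $\yy$ lies in the event of~\eqref{eq:azuma}. So such a $k$ contributes at most $O(k)\exp(O(k^{0.7})-ck^{1-7\delta})$. Since $1-7\delta=23/30>0.7$, the sum is bounded. \qed

\section{Lower bounds from fractional algorithms}

In this section $s$ is again a free parameter, and $n,t$ are arbitrary.

\begin{Definition}[Fractional algorithm]
A fractional algorithm starts at time $n$ with a real mass $\mu_0$ at budget $t$. In each step, depending on the earlier outputs, it divides the mass at each budget among the $q$ inputs. After the output $y$, the mass assigned to $y$ keeps its budget and the mass assigned to $y+1$ loses one unit of budget. All other mass disappears, as does mass with negative budget.
\end{Definition}

The evolution is linear, so different portions of the mass may follow different rules. Under the \emph{memoryless rule}, a portion $\mu$ with budget $j\ge1$ at time $k$ fixes an $s$ that attains $U(k,j)$. From then on it is always divided in the proportions $P(x)=w_{q-1-x}/Z$. With $P(q)=0$ we have
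\begin{equation}\label{eq:P}
P(y)+sP(y+1)=1/Z\qquad\text{for all }y.
\end{equation}
Give a unit of mass with budget $j'$ at time $k'$ the weight $Z^{-k'}s^{-j'}$. By~\eqref{eq:P} the total weight never increases. Hence, whatever the outputs are, the part of the portion that has budget at least $j'$ at a time $k'\le k$ is at most
\begin{equation}\label{eq:memoryless}
\mu\,e^{-U(k,j)}\,e^{U(k',j')}.
\end{equation}

We now turn fractional algorithms into ordinary ones. The binary channel has no two inputs with disjoint outputs, and it needs an extra lemma. For a set of surviving messages, let $\Psi_s$ be the sum of the weights $s^{-j}$ of all its messages except one with the largest budget $j$. Adding a message to the set increases $\Psi_s$ by at most the weight of that message. If $\Psi_s<1$, the set has at most one element.

\begin{Lemma}\label{lem:binary}
Let $q=2$ and $0<s\le1$. Any set of surviving messages can be assigned inputs so that, after either output, the new value of $\Psi_s$ is at most $\Psi_s/(2-s)$.
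\end{Lemma}
{\bf Proof:} We may assume that there are at least two messages. Order them as $m_0,m_1,\dots$ with weights $\omega_0\ge\omega_1\ge\cdots$, and put $p=(1-s)/(2-s)$. Let $m_0$ send $0$. For $i\ge1$, let $m_i$ send $0$ exactly when $\lfloor ip\rfloor>\lfloor(i-1)p\rfloor$. Then $m_1$ sends $1$. Let $\beta$ be the total weight of the messages other than $m_0$ that send $0$. Summation by parts, with $\omega_i=0$ beyond the last message, gives
\[
\beta-p\Psi_s=\sum_{i\ge1}(\lfloor ip\rfloor-ip)(\omega_i-\omega_{i+1})\in[-\omega_1,0].
\]
After the output $1$, the message $m_1$ has the largest budget, and the new value is $\Psi_s-\beta-\omega_1\le(1-p)\Psi_s$. After the output $0$, the message $m_0$ still has the largest budget, and the new value is at most $\beta+s(\Psi_s-\beta)\le(s+(1-s)p)\Psi_s$. Both factors equal $1/(2-s)$. \qed

\begin{Lemma}\label{lem:round}
Let $0\le k_0<n$. Suppose that a fractional algorithm with initial mass $\mu_0$ always leaves total mass at most $K$ at time $k_0$. If $q=2$, suppose also that $k_0$ exceeds a suitable absolute constant, and that at every time $k>k_0$ the total mass with budget above $k-k^{3/4}$ is less than $1$. Then $M(n,t)\ge c\mu_0$, where $c>0$ depends only on $q$, $K$ and $k_0$.
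\end{Lemma}
{\bf Proof:} At time $k$ call $\min(j,k)$ the class of the budget $j$. There are $k+1$ classes, and the next class is determined by the present class, the input and the output.

Start with $\lfloor\mu_0\rfloor$ messages and call them regular. We keep the number of regular messages in each class at most the mass of that class. If the fractional algorithm assigns mass $\mu_x$ of a class to the input $x$, we assign at most $\lfloor\mu_x\rfloor$ regular messages of the class to $x$, and we place as many messages as possible. This preserves the invariant and leaves at most $q-1$ messages of each class unplaced. These messages become strays for good. The strays, including the new ones, choose their inputs as follows.

Let $q\ge3$. The strays are split evenly between the inputs $0$ and $2$, which have disjoint outputs. Their number at time $k$ satisfies $R_{k-1}\le(R_k+q(k+1))/2$, so $R_k\le q(k+3)$ by induction. At time $k_0$ a bounded number of messages survive. A bounded number of further halving steps leaves at most one.

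Let $q=2$. At time $k$ the strays follow Lemma~\ref{lem:binary} with $s_k=1-k^{-2/3}$. Consider $\Phi=s_k^k\Psi_{s_k}$ for the set of strays, which is a sum of terms $s_k^{k-j}$. Regular messages have $k-j\ge k^{3/4}$, so the new strays add at most $(k+1)\exp(-k^{1/12})$ to $\Phi$. With the parameter $s_k$ held fixed, the step to time $k-1$ multiplies $\Phi$ by at most $1/(s_k(2-s_k))=(1-k^{-4/3})^{-1}$. If the result is below $1$, all its exponents are positive, and replacing $s_k$ by $s_{k-1}<s_k$ does not increase it. For large $k_0$, induction shows that at all times
\[
\Phi\le\prod_{k>k_0}(1-k^{-4/3})^{-1}\sum_{k>k_0}(k+1)\exp(-k^{1/12})<1 .
\]
So at time $k_0$ the number of strays is bounded, and all but one of them have budget below $k_0$. There are at most $K$ regular messages, each with budget at most $k_0$. Thus $\Psi_{1/2}$ is bounded for the set of all survivors. By Lemma~\ref{lem:binary}, a bounded number of further steps brings it below $1$.

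In both cases $M(n+O(1),t)\ge\lfloor\mu_0\rfloor$. Now apply~\eqref{eq:onestep} and $M\ge1$. \qed

\begin{Corollary}\label{cor:rough}
For all $n,t\ge0$ we have $M(n,t)\ge c\,e^{U(n,t)}$, where $c>0$ depends only on $q$.
\end{Corollary}
{\bf Proof:} The cases $n=0$ and $t=0$ are trivial. For $q\ge3$, use the memoryless rule, \eqref{eq:memoryless} and Lemma~\ref{lem:round} with $k_0=0$ and $K=1$. For $q=2$, applying Lemma~\ref{lem:binary} in all $n$ steps gives $M(n,t)\ge\lceil s^t(2-s)^n\rceil$ for every $0<s\le1$. \qed

\section{Constructing lower bounds using a Gaussian profile}

We return to the conventions of Section~\ref{sec:upper}. To gain the factor $n^\alpha$, we keep the mass below a narrow Gaussian profile whose centre $u$ is moved by the outputs. The letters $B,S,u$ now receive new values. For $k\ge2$ put
\[
\theta_k=k^{-\delta},\quad S_k=\sum_{i=1}^k(i^{-\delta}-i^{-2\delta}),\quad B_k=Vk+2\sum_{i=1}^ki^{-\delta},\quad
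\kappa_k=1+\frac{\sqrt{\sigma^2+\theta_k}}d .
\]
Then $S_k\asymp k^{1-\delta}$, $B_k\ge Vk+2S_k$ and
\begin{equation}\label{eq:kappa}
(\kappa_k^2-2\kappa_k)d^2=V+\theta_k .
\end{equation}
Define $\rho_2=0$ and
\[
\rho_k-\rho_{k-1}=\frac{\kappa_k^2d^2}{2B_{k-1}}-\frac{\theta_k}{2S_{k-1}}-k^{-1-\delta}.
\]
Since $(\sigma+d)^2/(2V)=\alpha$, the right side is $\alpha/k-\frac12\ln(S_k/S_{k-1})+O(k^{-1-\delta})$. Hence
\begin{equation}\label{eq:rho}
e^{\rho_k}\asymp k^\alpha/\sqrt{S_k}.
\end{equation}
For an integer $j$ and a real $u$ we again write $v=j-\tau k-u$, $h=u/B_k$ and $a=v/S_k$. The profile is
\[
f_k(j,u)=\exp\Bigl(kL+\lambda j+\rho_k+\frac{u^2}{2B_k}-\frac{v^2}{2S_k}\Bigr).
\]
After the output $y$ the centre moves to
\[
u^{(y)}=u-\kappa_kg(y)-\kappa_k(\kappa_k-1)d^2h .
\]
The mass with budget $j$ will be divided in proportion to the numbers
\[
A_x(j)=\sum_{i=0}^{q-1-x}(-1)^if_{k-1}\bigl(j+i,u^{(x+i)}\bigr).
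\]
With $A_q=0$ they satisfy
\begin{equation}\label{eq:telescope}
A_y(j)+A_{y+1}(j+1)=f_{k-1}(j,u^{(y)}).
\end{equation}
The next three lemmas show that the profile can be maintained, that its tails are harmless, and that it can be reached from the initial state.

\begin{Lemma}\label{lem:step}
If $k$ is large and $|a|,|h|\le2k^{-3\delta}$, then $A_x(j)>0$ for every input $x$, and $\sum_xA_x(j)\ge f_k(j,u)$.
\end{Lemma}
{\bf Proof:} We omit the index $k$ of $\kappa$ and $\theta$. For $0\le i\le y\le q-1$ define $X=X(y,i)$ by
\[
\frac{f_{k-1}(j+i,u^{(y)})}{f_k(j,u)}=\frac{s^i}Z\,e^{\rho_{k-1}-\rho_k+X}.
\]
Put $\eta=i+\tau+\kappa g(y)$ and $b=\kappa(\kappa-1)d^2$. From the denominator to the numerator, $u$ changes by $-\kappa g-bh$ and $v$ changes by $\eta+bh$. By~\eqref{eq:id},
\begin{align*}
X={}&-h(\kappa g+bh)+\frac{h^2}2(V+2\theta)+\frac{\kappa^2g^2}{2B_{k-1}}\\
&-a(\eta+bh)-\frac{a^2}2(\theta-\theta^2)-\frac{\eta^2}{2S_{k-1}}+O(k^{-1-2\delta}).
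\end{align*}
In particular $X=O(k^{-3\delta})$. So $A_x(j)/f_k(j,u)=P(x)+O(k^{-3\delta})$, which is positive because $s<1$.

Let $\langle\cdot\rangle$ denote summation over the pairs $0\le i\le y\le q-1$ with the signed weights $(-s)^i/Z$. Then
\[
\sum_xA_x(j)=f_k(j,u)\,e^{\rho_{k-1}-\rho_k}\langle e^X\rangle .
\]
For fixed $y$ the weights add up to $Q(y)$. Differentiating $w_y$ with respect to $\lambda$ gives $\sum_{i\le y}(i+\tau)(-s)^i/Z=-Q(y)g(y)$. Differentiating $Z$ twice gives $\langle(i+\tau)^2\rangle=L''=-V$. Together with~\eqref{eq:kappa} this yields
\[
\langle1\rangle=1,\quad\langle g\rangle=\langle\eta\rangle=0,\quad\langle g^2\rangle=d^2,\quad\kappa\langle g\eta\rangle=b,\quad\langle\eta^2\rangle=\theta .
\]
We have $X=-(h\kappa g+a\eta)+O(a^2+h^2+1/S_k)$, and
\[
\tfrac12\langle(h\kappa g+a\eta)^2\rangle=\tfrac12\kappa^2d^2h^2+b\,ah+\tfrac12\theta a^2 .
\]
When we add this to $\langle X\rangle$, the terms in $ah$ cancel. By~\eqref{eq:kappa} the coefficient of $h^2/2$ is $V+2\theta+\kappa^2d^2-2b=\theta$. Therefore
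\begin{align*}
\langle e^X\rangle={}&1+(\rho_k-\rho_{k-1})+k^{-1-\delta}+\tfrac12\theta h^2+\tfrac12\theta^2a^2\\
&+O\bigl(k^{-3\delta}(a^2+h^2)+k^{-1-2\delta}\bigr).
\end{align*}
Since $\rho_k-\rho_{k-1}=O(1/k)$, this is at least $e^{\rho_k-\rho_{k-1}}$ for large $k$. \qed

\begin{Lemma}\label{lem:tail}
There is a constant $0<c_1\le1$ such that, for large $k$, all $u$ and $|j-\tau k|\le c_1S_k$,
\[
\ln f_k(j,u)\le U(k,j)+\rho_k-\tfrac1{10}S_k(a^2+h^2).
\]
\end{Lemma}
{\bf Proof:} For small $c_1$, \eqref{eq:local} gives $U(k,j)-kL-\lambda j\ge D^2/(2(Vk+S/4))$. Since $u=D-v$ and $B-S/2\ge(Vk+S/4)+5S/4$, the Cauchy--Schwarz inequality gives
\[
\frac{D^2}{Vk+S/4}+\frac{4v^2}{5S}\ge\frac{u^2}{B-S/2}\ge\frac{u^2}B+\frac{Sh^2}2 .
\]
Hence $U(k,j)-kL-\lambda j\ge u^2/(2B)-v^2/(2S)+Sh^2/4+Sa^2/10$. \qed

\begin{Lemma}\label{lem:start}
Let $\ell=\lfloor c_1S_n/2\rfloor$ and $n_1=n-\ell$. Start with the mass $\mu_0=c_2n^\alpha e^{nL+\lambda t}$, where $c_2>0$ is a small constant, and divide it according to $P$ for $\ell$ steps. For every output word there is a $u$ such that, at time $n_1$, the mass at each budget $j$ is at most $f_{n_1}(j,u)$. All mass has $|D|\le c_1S_{n_1}$.
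\end{Lemma}
{\bf Proof:} For large $n$ we have $\ell\le c_1S_{n_1}$ and $\ell\asymp S_{n_1}$. The last claim follows from $|D|\le\ell$.

Let $y_1,\dots,y_\ell$ be the outputs. Let $\Sigma$ be a sum of independent Bernoulli variables with means $sZP(y_i+1)$. These means are $0$ for $y_i=q-1$, and are bounded away from $0$ and $1$ otherwise. By~\eqref{eq:P}, the mass at budget $j$ is
\[
\mu_0Z^{-\ell}s^{j-t}\Pr[\Sigma=t-j]=c_2n^\alpha e^{n_1L+\lambda j}\Pr[\Sigma=t-j].
\]
Choose $u=\tau\ell-\EE\Sigma$. Then $v=\EE\Sigma-(t-j)$, and we may assume $|v|\le\ell$. Let $\Pr'$ be the law obtained by weighting with $e^{\vartheta\Sigma}$ and normalizing, where $\vartheta=-4v/\ell$. Hoeffding's lemma gives $\EE e^{\vartheta(\Sigma-\EE\Sigma)}\le e^{\ell\vartheta^2/8}$, and so
\[
\Pr[\Sigma=t-j]\le e^{-2v^2/\ell}\,{\Pr}'[\Sigma=t-j]\le e^{-v^2/(2S_{n_1})}\,{\Pr}'[\Sigma=t-j].
\]
By~\eqref{eq:rho} it remains to show that $\Pr'[\Sigma=t-j]=O(\ell^{-1/2})\exp(u^2/(2B_{n_1}))$.

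Suppose that at least $\tau\ell/2$ outputs differ from $q-1$. Under $\Pr'$ the summands are still independent. Since $|\vartheta|\le4$, at least $\tau\ell/2$ of them have means bounded away from $0$ and $1$. Such a sum takes each value with probability $O(\ell^{-1/2})$, by the Kolmogorov--Rogozin inequality. In the remaining case $u\ge\tau\ell/2$, so $\exp(u^2/(2B_{n_1}))\ge\exp(cn^{1-2\delta})\ge\sqrt\ell$. \qed

\begin{Theorem}\label{th:lower}
For $t/n\in I$ we have $M(n,t)\ge c\,n^\alpha e^{nL+\lambda t}$.
\end{Theorem}
{\bf Proof:} We construct a fractional algorithm. It begins as in Lemma~\ref{lem:start}, which also provides $u$ at time $n_1$. At that time all mass is called active. At each time $k$ with $k_0<k\le n_1$ the algorithm does the following.
\begin{enumerate}
\item The active mass at budgets with $\max(|a|,|h|)>k^{-3\delta}$ is released. From then on it follows the memoryless rule for its present time and budget.
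\item The remaining active mass at budget $j$ is divided in proportion to the numbers $A_x(j)$.
\item After the output $y$, the centre $u$ is replaced by $u^{(y)}$.
\end{enumerate}
We claim that at time $k$ the active mass at budget $j$ is at most $f_k(j,u)$, and that it vanishes unless $|D|\le c_1S_k$. This holds for $k=n_1$. If it holds at time $k$, then by Lemma~\ref{lem:step} the mass assigned to $x$ in step~2 is at most $A_x(j)$. After the output $y$, active mass reaches the budget $j$ only from $j$ and $j+1$. If either of these budgets was not released, then Lemma~\ref{lem:step} applies to both. So both terms on the left of~\eqref{eq:telescope} are nonnegative, and the new mass is at most $f_{k-1}(j,u^{(y)})$. Its surplus is $O(k^{1-3\delta})$, which is less than $c_1S_{k-1}$ in absolute value. This proves the claim.

By Lemma~\ref{lem:tail}, the sum of $\mu e^{-U(k,j)}$ over the portions $\mu$ released at time $k$ is at most $O(k^{\alpha+1})\exp(-ck^{1-7\delta})$. We sum over the release times and apply~\eqref{eq:memoryless}. At any time $k\ge k_0$, the released mass with budget at least $j'$ is then
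\begin{equation}\label{eq:released}
O\bigl(\exp(U(k,j')-ck^{23/30})\bigr),
\end{equation}
with constants that do not depend on $k_0$. The case $j'=0$ and the claim show that the total mass at time $k_0$ is bounded independently of $n$.

For $q=2$ we must also check the extra hypothesis of Lemma~\ref{lem:round}. The mass during the first $\ell$ steps and the active mass have budget at most $\tau k+O(k^{1-\delta})<k-k^{3/4}$. Since $s(2-s)\le1$, we have $U(k,j')\le(k-j')\ln2$ for $j'\le k$. As $23/30>3/4$, the bound~\eqref{eq:released} with $j'=\lceil k-k^{3/4}\rceil$ is less than $1$ when $k_0$ is large. Lemma~\ref{lem:round} now gives $M(n,t)\ge c\mu_0$ for every $q$. \qed

It remains to remove the knowledge of the direction.

\begin{Theorem}\label{th:uni}
For $t/n\in I$ we have $M_U(n,t)\ge c\,n^\alpha e^{nL+\lambda t}$.
\end{Theorem}
{\bf Proof:} Since $Z<q$ for $s>0$, there is a constant $\gamma>0$ with $L\le\ln q-2\gamma$ on $I$. We first show that, for a constant $c_3>0$,
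\begin{equation}\label{eq:allk}
M(k,t)\ge c_3\,n^\alpha e^{kL+\lambda t-\gamma(n-k)}\qquad(0\le k\le n).
\end{equation}
Note that $U(k,t)\ge kL+\lambda t$. For $n-k>\sqrt n$, inequality~\eqref{eq:allk} therefore follows from Corollary~\ref{cor:rough}. For $n-k\le\sqrt n$ we have $t/k=\tau+O(n^{-1/2})$. Since $\alpha$ is smooth, $k^{\alpha(t/k)}\asymp n^{\alpha(\tau)}$, and~\eqref{eq:allk} follows from Theorem~\ref{th:lower} for a slightly larger interval.

Among the words of length $b$, at least $q^b/(b(q-1)+1)$ have the same symbol sum. Fix a constant $b$ and a set of $J\ge e^{b(L+\gamma)}$ such words. Take
\[
M_0=\bigl\lfloor c_3\,n^\alpha e^{nL+\lambda t-b(L+\gamma)}\bigr\rfloor
\]
messages. The sender splits the remaining messages into $J$ nearly equal groups and sends the word of the group that contains the true message. This is repeated until a block contains an error. All errors have the same direction. So a block is error-free exactly when its symbol sum is unchanged, and otherwise the sign of the change shows the direction to both parties.

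Suppose that block $i+1$ is the first with an error. It is discarded, and at most $\lceil M_0/J^i\rceil$ messages remain. By~\eqref{eq:allk} this number is at most $M(n-(i+1)b,t)$. The parties finish with an optimal algorithm for $\Gamma_Z^q$, reversing the alphabet if the errors go upwards. If none of the $\lfloor n/b\rfloor$ blocks contains an error, the message is determined, because $M_0\le J^{\lfloor n/b\rfloor}$ for large $n$. \qed

This completes the proof of Theorem~\ref{th:main}.

\begin{Remark}
The exponent has an informal explanation, which the proofs do not use. By~\eqref{eq:local}, each unit of variance added to the surplus at time $k$ gains about $1/(2Vk)$ in $\ln M$. The two parts $g$ and $N$ of its increment have standard deviations $d$ and $\sigma$. Feedback lets the sender make their partial sums almost perfectly correlated, so that the variance per step becomes $(\sigma+d)^2$. Summing $(\sigma+d)^2/(2Vk)$ over $k\le n$ gives $\alpha\ln n+O(1)$.
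\end{Remark}

\section{Conclusion}

For a fixed error fraction $0<\tau<1$ with $\tau\ne\tau_q$, we have found the largest number of messages for the generalized Z-channel and the unidirectional channel with feedback up to a constant factor. In this range, not knowing the direction of the errors costs only a constant factor. Below $\tau_q$ the code size carries a factor $n^{\alpha(\tau)}$ with $\alpha>1/2$. For odd $q$ this factor is absent above $\tau_q$, and the zero-error capacity is reached already at $\tau_q<1/2$.

At the critical fraction itself our results give only $\ln M=n\ln r+O(n^{0.7})$, and the exact order remains open. Our constants are large, and our estimates are not uniform as $\tau$ approaches $0$ or $\tau_q$. We also do not know whether $M(n,t)\,n^{-\alpha}e^{-nF}$ converges for fixed $\tau<\tau_q$.

\end{document}
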